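# On the Total Cost of the Augmented Lagrangian Method with a Practical Relative Error Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Chen proved that the augmented Lagrangian method with the relative error criterion of Eckstein and Silva converges linearly or superlinearly in the number of outer iterations. In this paper, we determine its rate in the number of gradient evaluations. For smooth, regular, equality constrained convex problems, we give matching upper and lower bounds, over all deterministic ways of solving the subproblems, for every prescribed nondecreasing sequence of penalty parameters. With a fixed penalty parameter, the worst-case cost of accuracy $\epsilon$ is $\Theta(\log^2(1/\epsilon))$, and no penalty sequence reduces it to $O(\log(1/\epsilon))$. If the auxiliary sequence starts away from the feasible set, the latter order is attainable exactly when the penalty parameters satisfy $\sum_k 1/\log(2+c_k)<\infty$. We also give a rule for resetting the auxiliary sequence that removes the extra cost. Under the error bound of Zhao and Chen, this rule yields R-linear convergence for every positive penalty parameter.

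## 1 Introduction

The fast local convergence of the augmented Lagrangian method of Hestenes (1969) and Powell (1969) is usually stated in terms of outer iterations. Its computational value depends on how the cost of the subproblems grows along the run. With the criteria of Rockafellar (1976), the relative accuracy of the subproblems must improve according to a summable sequence. Relative error criteria, which go back to Solodov and Svaiter (1999), use a single tolerance instead. One then expects a warm-started, linearly convergent inner solver to need a bounded number of steps per subproblem. For inexact proximal point methods this is a standard argument; see d'Aspremont et al. (2021, Chapter 5).

The purpose of this paper is to decide whether that expectation is justified for the criterion of Eckstein and Silva (2013). This criterion involves an auxiliary sequence $\{w^k\}$ that accumulates the subproblem errors. Alves and Svaiter (2016) proved that the multipliers converge. Zhao and Chen (2019) proved, under an error bound, a Q-linear rate for large penalty parameters and a superlinear rate when they tend to infinity. The sequence $\{w^k\}$ has no effect on these rates, and Zhao and Chen remark that the significance of its limiting behavior is unclear. We shall see that its position determines the cost of the method.

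There is practical evidence in this direction. Eckstein and Silva (2013, Section 6) allow finitely many resets of $w^k$ in their experiments. For a proximal variant, Zhu et al. (2026) observe that the criterion can become stringent when $w^k$ drifts from the primal iterate. They reset it periodically, and note that their convergence theory does not cover this heuristic. On the theoretical side, Qu et al. (2025) obtain sublinear rates and total complexity bounds for modified relative criteria. Lu and Qu (2020) bound the cost of a proximal method of multipliers by $O(\log(1/\epsilon)\log\log(1/\epsilon))$ under an error bound. We are not aware of a lower bound on the total inner work of the Eckstein–Silva method, or of a convergence theorem that allows infinitely many resets.

We consider the convex program

$$\min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0, \tag{1.1}$$

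where $\mathcal X$ is a Euclidean space, $f$ is closed, proper and convex, $h(x)=Ax-b$, and the components of $g$ are convex and continuously differentiable.

Our main result, Theorem 4.1, gives the exact order of the number of gradient evaluations needed on smooth, regular, equality constrained instances. The lower bounds apply to every deterministic inner solver, including those that know $w^k$ and reuse all earlier information. Proposition 4.1 shows that the same loss occurs for the ordinary gradient method on quadratic programs, and identifies the leading constant. Theorem 5.1 shows that resetting $w^k$ whenever the residual is halved restores a linear rate in the total work. It also gives an R-linear outer rate without the penalty threshold of Zhao and Chen.

Sect. 2 contains preliminaries, and Sect. 3 recalls the algorithm. Its complexity is determined in Sect. 4, the reset rule is analyzed in Sect. 5, and Sect. 6 concludes.

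### Notation

We write $A^*$ for the adjoint of $A$ and $\operatorname{dist}$ for the Euclidean distance. For an accuracy $\epsilon\in(0,1)$ we always put
$$t:=\log(1/\epsilon).$$
The letter $C\ge1$ denotes a constant that may change from line to line, and $a\asymp b$ means $b/C\le a\le Cb$.

## 2 Preliminaries

For $p=(\lambda,\mu)$, let $\mathcal L(x,p)=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle$ if $\mu\ge0$, and $\mathcal L(x,p)=-\infty$ otherwise. We write $(y,u)\in\partial\mathcal L(x,p)$ when $y$ is a subgradient of $\mathcal L(\cdot,p)$ at $x$ and $u$ is a subgradient of $-\mathcal L(x,\cdot)$ at $p$. The mapping $\partial\mathcal L$ is monotone. Its zeros form the set $X^*\times P^*$ of Karush–Kuhn–Tucker (KKT) pairs. The augmented Lagrangian is

$$\mathcal L_c(x,p)=f(x)+\langle\lambda,h(x)\rangle+\frac c2\|h(x)\|^2+\frac1{2c}\big(\|\max\{0,\mu+cg(x)\}\|^2-\|\mu\|^2\big).$$

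The following error bound is the one used by Zhao and Chen (2019).

**Assumption 2.1.** The set $X^*\times P^*$ is nonempty, and there are $\kappa,\bar\epsilon>0$ such that
$$\operatorname{dist}\big((x,p),X^*\times P^*\big)\le\kappa\|(y,u)\| \tag{2.1}$$
whenever $(y,u)\in\partial\mathcal L(x,p)$ and $\|(y,u)\|\le\bar\epsilon$.

## 3 An Inexact Augmented Lagrangian Method

A *trial* at outer iteration $k$ is a pair $(x,y)$ with $y\in\partial_x\mathcal L_{c_k}(x,p^{k-1})$. We attach to it
$$u:=\big(-h(x),\ \min\{\mu^{k-1}/c_k,-g(x)\}\big),\qquad p:=p^{k-1}-c_ku,\qquad r:=\|(y,u)\|.$$
Then $(y,u)\in\partial\mathcal L(x,p)$, so $r$ is a KKT residual of $(x,p)$.

> **Algorithm 1** (Eckstein and Silva, 2013). Let $\sigma\in(0,1)$ and $\inf_kc_k>0$. Choose $w^0\in\mathcal X$ and $p^0$ with $\mu^0\ge0$. For $k=1,2,\dots$:
>
> **1.** Accept a trial $(x^k,y^k)$, with attached quantities $u^k$ and $r_k$, such that
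> $$\frac2{c_k}\big|\langle w^{k-1}-x^k,y^k\rangle\big|+\|y^k\|^2\le\sigma\|u^k\|^2. \tag{3.1}$$
> **2.** Set $p^k:=p^{k-1}-c_ku^k$ and $w^k:=w^{k-1}-c_ky^k$.

Let $(x^*,p^*)$ be a KKT pair. By monotonicity, every trial satisfies
$$\|p^{k-1}-p^*\|^2-\|p-p^*\|^2\ge c_k^2\|u\|^2-2c_k\langle x-x^*,y\rangle. \tag{3.2}$$
Expanding $\|w^k-x^*\|^2$ and using (3.1) gives the inequality of Eckstein and Silva,
$$\|(w^k,p^k)-(x^*,p^*)\|^2+(1-\sigma)c_k^2\|u^k\|^2\le\|(w^{k-1},p^{k-1})-(x^*,p^*)\|^2. \tag{3.3}$$

The known outer rate is as follows.

**Theorem 3.1** (Zhao and Chen, 2019). *Let Assumption 2.1 hold and let $\liminf_kc_k>2\kappa(\sigma+\sqrt\sigma)$. Along any infinite run of Algorithm 1, $\operatorname{dist}(p^k,P^*)\le\rho_k\operatorname{dist}(p^{k-1},P^*)$ for large $k$, where $\limsup_k\rho_k<1$ and $\rho_k=O(1/c_k)$.*

The proof uses only that $r_k\to0$ and $\|y^k\|\le\sqrt\sigma\|u^k\|$. Criterion (3.1) demands more. If $w^{k-1}$ stays away from $x^k$, one component of $y^k$ must be of order $c_k\|u^k\|^2$. The next section measures the cost of this requirement.

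## 4 Complexity Analysis

In this section there are no inequality constraints, and $\{c_k\}$ is a given nondecreasing sequence.

### 4.1 A class of regular problems

For $M\ge1$, let $\mathcal P(M)$ consist of the instances $(f,A,b,p^0,w^0)$, in any dimension, such that:

1. $f$ is convex with an $M$-Lipschitz gradient, and $f+\frac{c_1}2\|h\|^2$ is $M^{-1}$-strongly convex;
2. $M^{-2}I\preceq AA^*\preceq M^2I$;
3. $\|w^0-x^*\|\le M$ and $\|p^0-p^*\|\le M$, where $(x^*,p^*)$ is the unique KKT pair.

Let $\mathcal P_+(M)$ be the subclass in which $\|h(w^0)\|\ge1/M$. In Sects. 4.1–4.4, constants depend only on $M$, $\sigma$ and $c_1$.

On $\mathcal P(M)$ the bound (2.1) holds globally, with $\kappa\le C$. Indeed, if $(y,u)\in\partial\mathcal L(x,p)$ has norm $r$, then $\|p-p^*\|\le M(r+M\|x-x^*\|)$, and
$$M^{-1}\|x-x^*\|^2\le\langle y,x-x^*\rangle+\langle u,p-p^*\rangle+c_1\|u\|^2\le(1+M^2)r\|x-x^*\|+(M+c_1)r^2.$$

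An *implementation* of Algorithm 1 is a deterministic procedure that knows all the data except $f$. It may call an oracle returning $(f(x),\nabla f(x))$ at any point and at any time. Any point queried so far may be used as a trial, and any trial satisfying (3.1) may be accepted. All other computations are free.

Let $N(\epsilon)\le\infty$ be the number of calls made until a trial with $r\le\epsilon$ is produced. For a class $\mathcal P$, define
$$\mathcal N(\mathcal P,\epsilon):=\inf_{\text{implementations}}\ \sup_{\text{instances in }\mathcal P}N(\epsilon).$$

### 4.2 The complexity

Put
$$\ell_k:=\log(2+c_k),\qquad S_k:=\sum_{i\le k}\ell_i,\qquad K(t):=\#\{k\ge1:S_k\le t\},\qquad H(t):=\sum_{k\le K(t)}\frac1{\ell_k}.$$
The quantity $K(t)$ is the order of the number of outer iterations suggested by Theorem 3.1.

**Theorem 4.1.** *There is $M_0=M_0(c_1)$ such that the following statements hold for $M\ge M_0$ and $\epsilon\le1/C$.*

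*(a) $\mathcal N(\mathcal P(M),\epsilon)\asymp t\,K(t)$.*

*(b) $\mathcal N(\mathcal P_+(M),\epsilon)\asymp t\,H(t)$.*

*(c) For every implementation there is a one-dimensional instance in $\mathcal P_+(M)$, independent of $\epsilon$, on which*
$$N(\epsilon)\ge\frac1C\sum_{k\le K(t/C)}\frac{S_k}{\ell_k}.$$

*In particular, no penalty sequence gives complexity $O(t)$ on $\mathcal P(M)$. On $\mathcal P_+(M)$, the complexity is $O(t)$ if and only if $\sum_k1/\log(2+c_k)<\infty$.*

For common penalty sequences, the orders are the following.

| $c_k$ | $K(t)$ | cost on $\mathcal P(M)$ | cost on $\mathcal P_+(M)$ |
|---|---|---|---|
| bounded | $t$ | $t^2$ | $t^2$ |
| $k^a$, $a>0$ | $t/\log t$ | $t^2/\log t$ | $t^2/\log^2t$ |
| $\exp(k^a)$, $0<a<1$ | $t^{1/(1+a)}$ | $t^{(2+a)/(1+a)}$ | $t^{2/(1+a)}$ |
| $a^k$, $a>1$ | $t^{1/2}$ | $t^{3/2}$ | $t\log t$ |
| $\exp(k^a)$, $a>1$ | $t^{1/(1+a)}$ | $t^{(2+a)/(1+a)}$ | $t$ |

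In the first three rows, part (c) attains the order in the last column on a single instance.

We shall repeatedly use that, for integers $n\ge1$ and $t\ge\ell_1$,
$$K(nt)\le2nK(t),\qquad H(nt)\le2nH(t). \tag{4.1}$$
To see this, let $K=K(t)\ge1$. Since $\{\ell_k\}$ is nondecreasing, $S_{n(K+1)}\ge nS_{K+1}>nt$. This gives the first inequality, and the second follows because $\{1/\ell_k\}$ is nonincreasing.

### 4.3 Proof of the lower bounds

We use a resisting oracle in the sense of Nemirovski and Yudin (1983). The difficulty is that an implementation can influence later subproblems through its errors, and can query points ahead of time. We therefore alternate two kinds of outer iterations. In the even ones the iterate lands on a flat piece of the derivative, which erases the influence of earlier errors. In the odd ones it must locate a hidden point.

**Hiding a point.** Let $\psi$ be the even continuous function that equals $\frac18$ on $[0,\frac3{16}]$, $-\frac18$ on $[\frac7{16},\frac9{16}]$ and $0$ on $[\frac{11}{16},\infty)$, and is affine in between. It is $1$-Lipschitz and has integral zero.

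Fix an interval $I=[o-\varrho,o+\varrho]$ and numbers $0<L\le\Gamma$. Put $\theta=L/(16\Gamma)$ and $\varrho_j=\theta^j\varrho$. Starting from $o_\emptyset=o$ and $E_\emptyset=0$, define for each word $\omega\in\{+,-\}^j$
$$I_\omega=[o_\omega-\varrho_j,o_\omega+\varrho_j],\qquad o_{\omega\pm}=o_\omega\mp2\varrho_{j+1},\qquad E_{\omega\pm}(\xi)=E_\omega(\xi)\pm L\varrho_j^2\int_{-\infty}^{(\xi-o_\omega)/\varrho_j}\psi .$$

**Lemma 4.1.**

*(a) The intervals $I_{\omega+}$ and $I_{\omega-}$ are disjoint subsets of $I_\omega$. If $\omega'$ extends $\omega$, then $E_{\omega'}=E_\omega$ outside $I_\omega$.*

*(b) On $I_\omega$ one has $\Gamma(\xi-o)+E'_\omega(\xi)=\Gamma(\xi-o_\omega)$.*

*(c) The function $E_\omega$ vanishes outside $I$, its derivative is $L$-Lipschitz, $|E_\omega'|\le L\varrho$, and $|E_\omega|\le L\varrho^2$.*

*Proof.* The two intervals $I_{\omega\pm}$ are disjoint and lie within $3\varrho_{j+1}\le\frac3{16}\varrho_j$ of $o_\omega$. The added term vanishes outside $I_\omega$ because $\int\psi=0$. This proves (a). On $I_{\omega\pm}$, the derivative of the added term is $\pm L\varrho_j/8=\pm2\Gamma\varrho_{j+1}$, which gives (b) by induction. By (b), $E'_\omega$ is constant on the support of the added term. Hence the Lipschitz constant never exceeds $L$, and (c) follows. ∎

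**The instances.** Set
$$\alpha=\max\{1,10^5/c_1\},\qquad s=10^4\alpha,\qquad\gamma_k=\alpha^2c_k\ge10s,\qquad M_0=2s.$$
Given $\eta\in(0,1/s]$, let $\tau=\log(1/\eta)$ and $z_0=\eta$. Put $a_k=sz_k/8$ for even $k\ge0$, and
$$z_k=\frac{a_{k-1}}{s+\gamma_k}\quad(k\text{ odd}),\qquad z_k=\frac{sz_{k-1}}{\gamma_k}\quad(k\ge2\text{ even}).$$
Then
$$\frac s{9\gamma_k}\le\frac{z_k}{z_{k-1}}\le\frac s{\gamma_k}\le\frac1{10},\qquad\tau+S_k/C\le\log(1/z_k)\le\tau+CS_k. \tag{4.2}$$

Let $F_0$ be the continuous function that, for each even $k\ge2$, equals $a_k$ on $[z_k/8,2z_k]$ and is affine on $[2z_k,z_{k-1}/2]$, and that equals $s\xi$ everywhere else. Its slopes lie in $[0,2s]$. Put
$$f_0(\xi)=\int_0^\xi F_0-a_0\xi .$$
For odd $k$, let $J_k=[\frac34z_k,\frac54z_k]$ and $U_k=[\frac12z_k,\frac32z_k]$. The intervals $U_k$ are disjoint, and $F_0(\xi)=s\xi$ on each of them.

We use two families of instances. In both, $h=\alpha\xi$ and $p^0=0$. Each odd $k$ carries a word $\omega_k$ of a prescribed length $m_k$, and $E_k$ denotes the corresponding function from Lemma 4.1.

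*Family I.* Here $x=\xi\in\mathbb R$, $w^0=1$, and
$$f(\xi)=f_0(\xi)+\sum_{k\text{ odd}}E_k(\xi),$$
where $E_k$ is built with $I=J_k$, $L=s$ and $\Gamma=s+\gamma_k$. The slopes of $f'$ lie in $[0,2s]$.

*Family II.* Here $x=(\xi,\zeta)\in\mathbb R^2$, $w^0=(0,1)$, and
$$f(\xi,\zeta)=f_0(\xi)+\frac s2\zeta^2+\sum_{k\text{ odd}}\chi(\xi/z_k)E_k(\zeta),$$
where $E_k$ is built with $I=[-z_k,z_k]$, $L=1$ and $\Gamma=s$. The cutoff $\chi:\mathbb R\to[0,1]$ is $C^1$ and piecewise quadratic. It equals $1$ on $[\frac34,\frac54]$, vanishes outside $[\frac12,\frac32]$, and satisfies $|\chi'|\le8$ and $|\chi''|\le64$.

By Lemma 4.1(c), the $k$th summand in Family II has a Hessian of norm at most $72$ almost everywhere. It is supported in $U_k\times\mathbb R$, where the rest of $f$ has Hessian $sI$. The series converges uniformly together with its gradient. Hence $f$ is convex with a $2s$-Lipschitz gradient.

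In both families $f+\frac{c_1}2h^2$ is $1$-strongly convex, $x^*=0$, and $p^*=a_0/\alpha$. Thus Family I lies in $\mathcal P_+(M)$ and Family II in $\mathcal P(M)$. We call $\xi$ in Family I, and $\zeta$ in Family II, the *hidden coordinate*.

**Lemma 4.2.** *Fix an implementation, a family and the lengths $m_k$. The words can be chosen so that, for every odd $k$, none of the first $m_k$ calls with $\xi\in U_k$ has its hidden coordinate in $I_{\omega_k}$.*

*Proof.* Start with empty words. At each of the first $m_k$ calls with $\xi\in U_k$, append to $\omega_k$ a letter whose interval misses the hidden coordinate. This is possible by Lemma 4.1(a). Answer every call using the current words. By the same lemma, no later extension of the words changes an answer already given. Finally, extend arbitrarily any word that never reaches its prescribed length. The simulated run is then the run on the resulting instance. ∎

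**Locating the iterates.** Put $q^k=\alpha(p^*-p^k)$, so that $q^0=a_0$. Let $\xi^k$ and $v^k$ be the first coordinates of $x^k$ and $y^k$, and set $v^0=0$.

**Lemma 4.3.** *Every run of Algorithm 1 on either family has the following properties.*

*(a) $0<\xi^k\le2z_k$ and $\|y^k\|\le sz_k/200$. Moreover, $\xi^k\in J_k$ for odd $k$, and $q^k=a_k-v^k$ for even $k$.*

*(b) $\|w^k-w^0\|\le\sum_{i\le k}\gamma_i\xi^i\le s\eta/8$.*

*(c) Every trial at outer iteration $k$ has $r\ge z_k/32$.*

*Proof.* Consider a trial at iteration $k$, with first coordinates $\xi$ and $v$. Let $F=a_0+\partial_\xi f$, regarded as a function of $\xi$; in Family II, $\zeta$ is frozen at its trial value. The function $F$ is nondecreasing and $2s$-Lipschitz. It agrees with $F_0$ at $0$, at the endpoints of the intervals $J_i$, and on the flat pieces of $F_0$. We have
$$F(\xi)+\gamma_k\xi=q^{k-1}+v,\qquad\text{and, upon acceptance,}\quad q^k=q^{k-1}-\gamma_k\xi^k=F(\xi^k)-v^k. \tag{4.3}$$

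We prove (a) by induction, together with
$$\frac{q^k}{sz_k}\in[0.7,1.3]\quad(k\text{ odd}),\qquad\frac{q^k}{sz_k}\in[0.12,0.13]\quad(k\text{ even}). \tag{4.4}$$
Relation (4.4) holds for $k=0$. By (3.1), $\|y^k\|\le\alpha|\xi^k|\le\gamma_k|\xi^k|/2$. So (4.3) and (4.2) give
$$|\xi^k|\le2q^{k-1}/\gamma_k\le36z_k,\qquad\|y^k\|\le36\alpha z_k\le sz_k/200 .$$

Let $k$ be odd. Then $q^{k-1}+v^k$ differs from $a_{k-1}$ by at most $sz_{k-1}/100<a_{k-1}/4$. The increasing function $F(\xi)+\gamma_k\xi$ takes the values $\frac34a_{k-1}$ and $\frac54a_{k-1}$ at the endpoints of $J_k$. Hence $\xi^k\in J_k$ and $F(\xi^k)\in[\frac34sz_k,\frac54sz_k]$, which gives (4.4).

Let $k$ be even. Then $q^{k-1}+v^k\in[0.6\gamma_kz_k,1.4\gamma_kz_k]$. Comparing with the values at $z_k/8$ and $2z_k$ shows that $\xi^k$ lies between these points. Hence $q^k=a_k-v^k$, which gives (4.4).

For (b), note that $c_i\|y^i\|\le\gamma_i\xi^i=q^{i-1}-q^i$ and $q^k>0$. For (c), relation (4.3) gives $q^{k-1}\le|v|+(2s+\gamma_k)|\xi|\le2\gamma_kr$, while $q^{k-1}\ge sz_{k-1}/16\ge\gamma_kz_k/16$. ∎

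By Lemma 4.3(c) and (4.2), the first $K$ outer iterations must be completed before a trial with $r\le\epsilon$ appears, provided that
$$\tau+CS_K<t-\log32. \tag{4.5}$$

**The lower bounds in (b) and (c).** Use Family I. Lemma 4.3 gives $|w^{k-1}-\xi^k|\ge\frac12$, so (3.1) yields
$$|v^k|\le\gamma_k(\xi^k)^2\le4\gamma_kz_k^2 .$$
Let $k$ be odd. On $J_k$, the function
$$F(\xi)+\gamma_k\xi-a_{k-1}=(s+\gamma_k)(\xi-z_k)+E_k'(\xi)$$
has slope at least $\gamma_k$. It vanishes at $o_{\omega_k}$ by Lemma 4.1(b), and equals $v^k-v^{k-1}$ at $\xi^k$. As $\gamma_{k-1}\le\gamma_k$, we get
$$|\xi^k-o_{\omega_k}|\le5z_{k-1}^2 .$$

Put $\theta_k=s/(16(s+\gamma_k))$, so that $z_k=2\theta_kz_{k-1}$. Prescribe $m_k$ as the largest $m\ge0$ with $\theta_k^mz_k/4\ge5z_{k-1}^2$, or as $0$ if there is no such $m$. Then $\xi^k\in I_{\omega_k}$; when $m_k=0$, this is Lemma 4.3(a). For the words of Lemma 4.2, at least $m_k+1$ calls are therefore made in $U_k$ before $x^k$ is accepted.

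The choice of $m_k$ gives $\theta_k^{m_k+3}<5z_k$, and so $\theta_k^{m_k+4}<z_k$. By (4.2),
$$m_k+1\ge\frac{\log(1/z_k)}{4\log(1/\theta_k)}\ge\frac{\tau+S_k}{C\ell_k}.$$
The sets $U_k$ are disjoint, and $(\tau+S_{k+1})/\ell_{k+1}\le2(\tau+S_k)/\ell_k$. Hence, under (4.5),
$$N(\epsilon)\ge\frac1C\sum_{k\le K}\frac{\tau+S_k}{\ell_k}.$$
Taking $\eta=1/s$ and $K=K(t/C)$ proves (c). Taking $\eta=\sqrt\epsilon$ and $K=K(t/C)$, and using (4.1), proves the lower bound in (b).

**The lower bound in (a).** Use Family II, and let $k$ be odd. Since $\xi^k\in J_k$, the second coordinate of $y^k$ is $s\zeta^k+E_k'(\zeta^k)$. Lemmas 4.1(c) and 4.3 then give $|\zeta^k|\le z_k$ and $\|w^{k-1}-x^k-(0,1)\|\le s\eta$. By (3.1) and Lemma 4.3,
$$|s\zeta^k+E_k'(\zeta^k)|\le\tfrac12\gamma_k(\xi^k)^2+s\eta\|y^k\|\le\Big(\frac s8+\frac{s^2}{200}\Big)\eta z_k .$$
The function $s\zeta+E_k'(\zeta)$ vanishes at $o_{\omega_k}$ and has slope at least $s-1$. Hence $|\zeta^k-o_{\omega_k}|\le s\eta z_k$.

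Prescribe every $m_k$ as the largest integer $m$ with $(16s)^{-m}\ge s\eta$. Then $\zeta^k\in I_{\omega_k}$ and $m_k+1\ge\tau/C$. By Lemma 4.2, $N(\epsilon)\ge\tau K/C$ under (4.5). Take $\eta=\sqrt\epsilon$ and $K=K(t/C)$, and apply (4.1). ∎

### 4.4 Proof of the upper bounds

**The outer iterations.** Our implementations accept only trials that satisfy both (3.1) and
$$\|y\|\le\nu\|u\|, \tag{4.6}$$
for a constant $0<\nu\le\min\{\sqrt{\sigma/2},\,c_1/(8\kappa)\}$. We follow the argument of Zhao and Chen. Let $D_k=\|p^k-p^*\|$. By (2.1) and (3.2), a trial satisfying (4.6) has $r\le2\|u\|$ and
$$D_{k-1}^2-\|p-p^*\|^2\ge\tfrac12c_k^2\|u\|^2\ge\frac{c_k^2}{8\kappa^2}\|p-p^*\|^2. \tag{4.7}$$
Consequently,
$$D_k\le Me^{-S_k/C},\qquad r_k\le Ce^{-S_k/C},\qquad\sum_kc_k\|u^k\|\le C_0,$$
with constants independent of $\nu$. Thus at most $K(Ct)+1$ outer iterations are started before a trial with $r\le\epsilon$ appears.

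We also require $\nu\le1/(2M^2C_0)$. Since $\|w^k-w^0\|\le\nu C_0$, this ensures that
$$\|h(w^k)\|\ge\frac1{2M}\quad\text{on }\mathcal P_+(M). \tag{4.8}$$

**The inner solver.** Let $\bar x^k$ minimize $\phi_k=\mathcal L_{c_k}(\cdot,p^{k-1})$. Put $x^0=w^0$ and $r_0=1$. Starting from $x^{k,0}=x^{k-1}$, generate trials by the proximal gradient method:
$$x^{k,j}=\arg\min_x\Big\{\langle\nabla f(x^{k,j-1}),x\rangle+\frac M2\|x-x^{k,j-1}\|^2+\langle p^{k-1},h(x)\rangle+\frac{c_k}2\|h(x)\|^2\Big\}.$$
The optimality condition gives $\|y^{k,j}\|\le2M\|x^{k,j}-x^{k,j-1}\|$. The basic inequality for this method (Beck, 2017, Theorem 10.16) reads
$$\phi_k(x^{k,j})-\phi_k(\bar x^k)\le\tfrac M2\big(\|x^{k,j-1}-\bar x^k\|^2-\|x^{k,j}-\bar x^k\|^2\big).$$
By strong convexity, the distance to $\bar x^k$ contracts by the factor $\beta=(1+M^{-2})^{-1/2}$.

Applying (3.2) to the trial $(\bar x^k,0)$ gives $c_k\|h(\bar x^k)\|\le D_{k-1}$. Then (2.1) gives $\|x^{k-1}-\bar x^k\|\le Cr_{k-1}$. Therefore
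$$\|x^{k,j}-\bar x^k\|+\|y^{k,j}\|\le C\beta^jr_{k-1},\qquad\|x^{k,j}-x^{k-1}\|\le Cr_{k-1}\qquad(j\ge1). \tag{4.9}$$

**The upper bound in (a).** Accept the first of these trials that satisfies (3.1) and (4.6). By (3.3) and (4.9), $\|w^{k-1}-x^{k,j}\|$ and $\|y^{k,j}\|$ are bounded by $C$. A rejected trial therefore has $r^2\le C\|y^{k,j}\|\le C\beta^j$. Within $Ct$ steps, either a trial is accepted or $r\le\epsilon$. By (4.1), $N(\epsilon)\le CtK(t)$.

**The upper bound in (b).** Let $\bar c\ge4$ be a constant fixed below. If $c_k<\bar c$, proceed as in (a), at a cost of at most $Ct/\ell_k$. If $c:=c_k\ge\bar c$, use two phases.

In the first phase, run the inner solver until it gives a trial $(\tilde x,\tilde y)$ with $\|\tilde y\|\le\nu_1\|\tilde u\|$, where $\nu_1\le\nu$ is a small constant. By (4.7), $c\|\tilde u\|\le\sqrt2M$.

The second phase reduces only the inner product in (3.1). Write $w=w^{k-1}$ and define
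$$e=\frac{h(w)}{\|h(w)\|},\quad d=A^*(AA^*)^{-1}e,\quad x_\delta=\tilde x+\delta d,\quad y_\delta=\nabla\phi_k(x_\delta),\quad\Psi(\delta)=\langle w-x_\delta,y_\delta\rangle .$$
For $|\delta|\le1/c$, the quantities $\|w-x_\delta\|$, $\|y_\delta\|$ and $c\|h(x_\delta)\|$ are bounded by $C$. For $\delta,\delta'$ in this range,
$$\Psi(\delta')-\Psi(\delta)=\langle w-x_{\delta'},\nabla f(x_{\delta'})-\nabla f(x_\delta)\rangle+(\delta'-\delta)\big(c\langle h(w)-h(x_{\delta'}),e\rangle-\langle d,y_\delta\rangle\big).$$
It follows that
$$\big|\Psi(\delta')-\Psi(\delta)-c\|h(w)\|(\delta'-\delta)\big|\le C_1|\delta'-\delta|,$$
with $C_1$ independent of $\nu_1$ and $\bar c$.

Set $\bar c=\max\{4,(2MC_1)^2\}$, and use the trial points $x_{\delta_i}$ given by
$$\delta_0=0,\qquad\delta_{i+1}=\delta_i-\frac{\Psi(\delta_i)}{c\|h(w)\|}.$$
By (4.8) and induction,
$$|\Psi(\delta_i)|\le c^{-i/2}|\Psi(0)|,\qquad|\delta_i|\le\frac{4M|\Psi(0)|}c\le\frac{C\nu_1\|\tilde u\|}c\le\frac1c,$$
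provided that $\nu_1$ is small. Thus $\|y_{\delta_i}\|$ and $\|h(x_{\delta_i})-h(\tilde x)\|$ are at most $C\nu_1\|\tilde u\|$. Fix $\nu_1$ so small that all these trials satisfy (4.6) and $r\le2\|\tilde u\|$.

Accept the first of them that satisfies (3.1). A rejected one has $|\Psi(\delta_i)|>\sigma c\|u\|^2/4$, and hence $r^2\le Cc^{-i/2}$. So the second phase ends, or reaches $r\le\epsilon$, within $C(1+t/\ell_k)$ calls.

It remains to count the first phases. If the one at iteration $k$ takes $n_k$ steps, then
$$r_k\le2\|\tilde u\|\le C\beta^{n_k}r_{k-1}. \tag{4.10}$$
For $n_k=1$, this follows from $\|\tilde u\|\le M\|\tilde x-x^*\|\le Cr_{k-1}$. For $n_k\ge2$, it follows from (4.9): the preceding trial has $\|u\|<\|y\|/\nu_1$ and lies within $C\beta^{n_k}r_{k-1}$ of $\tilde x$.

The iterations with $c_k\ge\bar c$ are consecutive. Multiplying (4.10) over those completed before accuracy $\epsilon$ is reached gives $\sum n_k\le C(t+K(Ct))\le Ct$. The first phase of the final iteration costs at most $Ct$, as in (a). Altogether, by (4.1),
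$$N(\epsilon)\le Ct+C\sum_{k\le K(Ct)+1}\Big(1+\frac t{\ell_k}\Big)\le CtH(t).$$
This completes the proof of Theorem 4.1. ∎

**Remark 4.1.** For a fixed penalty parameter, replace (3.1) by the summable test $\|y^k\|\le\nu k^{-2}\|u^k\|$, in the spirit of Rockafellar (1976). The proof of (4.10) then gives $r_k\le Ck^2\beta^{n_k}r_{k-1}$, and a total cost of $O(t\log t)$. In the worst case, (3.1) is therefore asymptotically more expensive than a summable test.

**Remark 4.2.** Each answer in Lemma 4.2 determines $f$ near the query point, unless $\xi=0$, where $f$ is not twice differentiable. The lower bounds thus remain valid if the oracle also returns the Hessian wherever it exists.

### 4.5 The gradient method on quadratic programs

The instances above are designed to defeat every solver. For the gradient method, no special construction is needed.

Let $f$ be a strongly convex quadratic, $A$ surjective and $c_k\equiv c$. Put $W=\nabla^2f+cA^*A$, fix a step size $0<\gamma<1/\|W\|$, and define
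$$G=I-\gamma W,\qquad T=I-cAW^{-1}A^* .$$
Both operators are self-adjoint with spectrum in $(0,1)$. At iteration $k$, apply the gradient method to $\phi_k$ from $x^{k-1}$, and accept the first iterate satisfying (3.1).

**Proposition 4.1.** *Suppose that the largest eigenvalues $\beta$ of $G$ and $\rho$ of $T$ are simple, with unit eigenvectors $e$ and $e'$ such that $\langle Ae,e'\rangle\ne0$. For almost every $(\hat x,\hat p,w^0)$ and all sufficiently small $\eta>0$, the run started at $(x^0,p^0)=(x^*,p^*)+\eta(\hat x,\hat p)$ takes $k\log\rho/\log\beta+O(1)$ gradient steps at iteration $k$. Moreover,*
$$N(\epsilon)\sim\frac{\log^2(1/\epsilon)}{2\log(1/\rho)\log(1/\beta)}\qquad(\epsilon\to0).$$

*Proof.* Translate so that $(x^*,p^*)=0$, and put $\eta_k=\eta\rho^k$. Define
$$\hat y_1=\rho^{-1}(W\hat x+A^*\hat p),\qquad\hat y_k=\rho^{-k}A^*(T-I)T^{k-2}\hat p\quad(k\ge2).$$
These vectors converge to $\hat y_\infty=\rho^{-2}(\rho-1)\langle\hat p,e'\rangle A^*e'$. For almost every $(\hat x,\hat p)$, we have $\langle\hat y_k,e\rangle\ne0$ for all $k\le\infty$. The closure of $\{\beta^{-j}G^j\hat y_k:j\ge0,\ k\ge1\}$ is then a countable compact set that does not contain $0$. Hence, for almost every $w^0$,
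$$\inf_{j,k}|\langle w^0,\beta^{-j}G^j\hat y_k\rangle|>0. \tag{4.11}$$

Assume inductively that $\|y^i\|\le B\eta_i^2$ for $i<k$, where $B\ge1$ and $B\eta$ is small. The constants below do not depend on $B$, $\eta$, $j$ or $k$. From $p^i=Tp^{i-1}+cAW^{-1}y^i$ we get
$$p^i=\eta T^i\hat p+O(B\eta\,\eta_i)\quad(i<k),\qquad w^{k-1}=w^0+O(B\eta^2).$$
For $k\ge2$, one has $\nabla\phi_k(x^{k-1})=y^{k-1}+A^*(p^{k-1}-p^{k-2})$. For every $k$, the trial obtained after $j$ steps therefore satisfies
$$y=\eta_k\beta^j\big(\beta^{-j}G^j\hat y_k+O(B\eta)\big),\qquad x=W^{-1}(y-A^*p^{k-1})=O(\eta_k).$$
By (4.11), $|\langle w^{k-1}-x,y\rangle|\asymp\eta_k\beta^j$.

Also, $u=c^{-1}(I-T)p^{k-1}-AW^{-1}y$ and $\|p^{k-1}\|\asymp\eta_k$. Thus $r\asymp\eta_k$ for every trial, and $\|u\|\asymp\eta_k$ once $\beta^j$ is small. It follows that (3.1) fails if $\beta^j>C\eta_k$ and holds if $\beta^j\le\eta_k/C$.

In particular, $\|y^k\|\le C\eta_k^2$. The induction closes on choosing $B$ equal to this constant and then $\eta$ small. The accepted index satisfies $\beta^j\asymp\eta\rho^k$, and accuracy $\epsilon$ is reached at $k=t/\log(1/\rho)+O(1)$. Summing over $k$ gives the result. ∎

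**Remark 4.3.** To prove convergence of the multipliers, Eckstein and Silva imposed the additional test $c_k\|y^k\|=O(\|p^k-p^{k-1}\|^2)$. Alves and Svaiter showed that it can be dropped. In the setting of Proposition 4.1, criterion (3.1) enforces it anyway.

## 5 Resetting the Auxiliary Sequence

The lower bounds rely on $w^k$ staying far from $x^*$. We now return to the general problem (1.1), with any penalty sequence satisfying $\underline c:=\inf_kc_k>0$. The reset below is the one used heuristically by Eckstein and Silva (2013) and Zhu et al. (2026). We trigger it by a decrease of the residual, as in the restart schemes of Applegate et al. (2023).

> **Algorithm 2.** Set $R:=+\infty$, and run Algorithm 1 with the following additional step.
>
> **3.** If $r_k=0$, stop. Otherwise, if $r_k\le R/2$, reset $w^k:=x^k$ and $R:=r_k$.

**Theorem 5.1.** *Let Assumption 2.1 hold.*

*(a) Along any infinite run of Algorithm 2, $r_k$ and $\operatorname{dist}(x^k,X^*)$ converge to zero R-linearly, and $p^k$ converges R-linearly to a point of $P^*$. The conclusion of Theorem 3.1 also holds under its hypotheses.*

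*(b) Suppose that the trials $(x^{k,j},y^{k,j})$, $j\ge1$, satisfy*
$$\|y^{k,j}\|\le B\beta^jr_{k-1},\qquad\|x^{k,j}-x^{k-1}\|\le Br_{k-1} \tag{5.1}$$
*for some $B>0$ and $\beta\in(0,1)$, where $x^0=w^0$ and $r_0=1$. Suppose also that the first trial satisfying (3.1) is accepted. Then the residuals of all trials, listed in the order in which they are produced, converge to zero R-linearly, unless the algorithm stops at a KKT pair.*

*(c) For every nondecreasing penalty sequence, Algorithm 2 with the proximal gradient solver has $N(\epsilon)\le C(1+t)$ on $\mathcal P(M)$, where $C$ depends only on $M$, $\sigma$ and $c_1$.*

*Proof.* (a) Between resets, (3.3) holds and $r_k^2\le(1+\sigma)\|u^k\|^2$. If there were a last reset, then $\sum r_k^2<\infty$, which would trigger another one. So there are infinitely many resets, and $R\to0$.

Consider a reset at $k_0$ with $R=r_{k_0}\le\bar\epsilon$, and let the next one occur at $k_1$. By (2.1), some KKT pair lies within $\kappa R$ of $(w^{k_0},p^{k_0})=(x^{k_0},p^{k_0})$. Summing (3.3) for this pair gives
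$$\sum_{k=k_0+1}^{k_1}r_k^2\le\Lambda R^2,\qquad\Lambda:=\frac{(1+\sigma)\kappa^2}{(1-\sigma)\underline c^2}. \tag{5.2}$$
It also gives, for $k_0<k\le k_1$,
$$\|w^{k-1}-x^{k_0}\|\le2\kappa R,\qquad\|p^k-p^{k_0}\|\le2\kappa R. \tag{5.3}$$

Since $r_k>R/2$ for $k_0<k<k_1$, we have $k_1-k_0\le4\Lambda+1$. Thus $R$ is at least halved within a bounded number of iterations. By (5.2), $r_k\le C\vartheta^k$ for some $\vartheta\in(0,1)$. The assertions on $x^k$ and $p^k$ follow from (2.1) and (5.3). The two facts used in the proof of Theorem 3.1 hold here as well.

(b) If an inner loop never ends, then (5.1) and the failure of (3.1) give $r^2\le C\beta^j$ in that loop, as required. Otherwise, let $k_0<k\le k_1$ be as above. Then $R/2\le r_{k-1}\le CR$. By (5.1)–(5.3) and the bound on $k_1-k_0$,
$$\|w^{k-1}-x^{k,j}\|\le CR .$$
A rejected trial therefore satisfies $r^2\le C(R\|y\|+\|y\|^2)\le C\beta^jR^2$.

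The accepted trial obeys the same bound. For $j=1$, this follows from (5.2). For $j\ge2$, compare it with the preceding trial $(x',y')$. Since $p-p'=-c_k(u-u')$, monotonicity of $\partial\mathcal L$ gives
$$c_k\|u-u'\|^2\le\langle y-y',x-x'\rangle\le C\beta^jR^2 .$$

Hence the $j$th trial at iteration $k$ has $r\le C_2\beta^{j/2}r_{k-1}$, where $C_2\ge1$ is enlarged to cover the finitely many early trials. If it is the $n$th trial overall, we obtain both
$$r\le C_2^k\beta^{n/2}\qquad\text{and}\qquad r\le C\vartheta^k .$$
Choose $a\in(0,1)$ with $C_2^a\vartheta^{1-a}\le1$. The weighted geometric mean of the two bounds is $r\le C\beta^{an/2}$.

(c) The derivation of (4.9) does not involve $w^k$ or (4.6), so (5.1) holds. On $\mathcal P(M)$ the error bound is global, so the estimates above apply from the first reset, which occurs at $k=1$. At iteration $1$ we have $\|w^0-x^{1,j}\|\le C$, and $r_1\le C$ by (3.3). The argument in (b) therefore applies there with $1$ in place of $R$. All constants are uniform over the class, and each trial takes one oracle call. ∎

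**Remark 5.1.** Step 3 uses no problem constants. Part (a) holds for every $\underline c>0$ and $\sigma\in(0,1)$, without the threshold $2\kappa(\sigma+\sqrt\sigma)$ of Theorem 3.1.

## 6 Conclusions

In this paper, we have determined the gradient complexity of the Eckstein–Silva method on smooth, regular, equality constrained problems, for every prescribed nondecreasing penalty sequence. Its linear and superlinear outer rates do not by themselves give a linear rate in the total work. The cause is the distance between the auxiliary sequence and the primal solution, and resetting that sequence whenever the residual is halved removes the loss. Our lower bounds do not cover randomized inner solvers or penalty parameters chosen in response to the oracle.
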